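# On the Best Possible Chromatic Number Bound for Scalar Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar linear index over $\mathbb F_q$ of a side information digraph is known to be at least $\log_q\chi$, where $\chi$ is the chromatic number of its complement. We determine, up to an absolute additive constant, how far this bound can be improved. For every prime power $q$ and every integer $\chi\ge\max(q,3)$, the least possible index is $\log_q\chi+O(1)$ for digraphs, but it is $\log_q\chi+\log_q\log_q\chi+O(1)$ for undirected graphs.

The main step is an explicit colouring. It turns a scalar linear index code of length $k\ge3$ for an undirected graph into a cover by $O(q^{k-2}/k)$ cliques. We also show that the fractional clique cover number of such a graph can be of order $q^{k-2}/(k\log q)$, and no larger. In particular, over every fixed finite field, the universal graph of Peeters for minrank $k$ has chromatic number $\Theta(q^k/k)$.

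## I. Introduction

In the index coding problem of Birk and Kol [3], a transmitter broadcasts to receivers, each of which wants one message and already knows some of the others. This knowledge is recorded in a side information digraph $G$. The least length of a scalar linear code over $\mathbb F_q$, written $\operatorname{lind}_q(G)$, equals the minrank of $G$ [4]. Ebrahimi and Jafari Siavoshani [1] characterised it by homomorphisms to universal digraphs $H^q_k$, and deduced that

$$\operatorname{lind}_q(G)\ \ge\ \log_q\chi(\overline G).\tag{1}$$

The binary case of (1) is due to Langberg and Sprintson [5].

In this work, we ask for the best function of $\chi(\overline G)$ that can stand on the right side of (1). The answer depends on whether the side information is symmetric. Put $L=\log_q\chi(\overline G)$ and assume that $\chi(\overline G)\ge\max(q,3)$. For digraphs, at most $3$ can be added to (1). For undirected graphs we prove that

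$$\operatorname{lind}_q(G)\ \ge\ L+\log_qL-12,$$

and for every value of $\chi(\overline G)$ in this range we give an undirected graph whose index is at most $L+\log_qL+8$.

The undirected question is equivalent to finding the chromatic number of a graph introduced by Peeters [6], which in the binary case is called $G_k$. Chlamtáč and Haviv [7] proved that the vector chromatic number of $G_k$ is $2^{k/2}+1-2^{1-k/2}$, and pointed out that its chromatic number is exponentially larger. The estimate $\chi(G_k)=\Omega(2^k/k)$ can be deduced from a theorem of Blokhuis, Brouwer and Güven on point–hyperplane flags [10] (see §V-B), so we claim no novelty for it.

On the other side, the known general colouring assigns to each vertex one of its two vectors. It uses $(q^k-1)/(q-1)$ colours [2, Lemma 2], and it is also the source of the bounds in [8, Lemma 2.4] and [9, Claim 2.8]. Our main result reduces the number of colours by a factor of order $qk$. To our knowledge, it is the first colouring with $o(q^k)$ colours for any fixed $q$, and it is optimal up to a factor that depends only on $q$. When $q$ also grows, we determine the order of the fractional chromatic number, while our bounds on the chromatic number differ by a factor $O(\log q)$.

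The notation and the problem are set out in §II. The colouring is constructed in §III, and the matching examples are analysed in §IV. In §V we derive the optimal form of (1) and two further consequences.

## II. Notation and Problem Statement

### A. Notation and Preliminaries

We write $[a:b]$ for the set of integers from $a$ to $b$, $e_t$ for the $t$-th unit vector, and $\langle\cdot,\cdot\rangle$ for the standard bilinear form.

Throughout, $q$ is a power of a prime $p$. We fix an $\mathbb F_p$-linear map $\rho:\mathbb F_q\to\mathbb F_p$ with $\rho(1)=1$, and we identify $\mathbb F_p$ with $[0:p-1]$ when comparing sizes. For $z\in\mathbb F_q$, let $\|z\|$ be the distance from $\rho(z)/p$ to the nearest integer. Then $\|z\pm z'\|\le\|z\|+\|z'\|$.

Digraphs are finite and have no loops. A *graph* is a digraph whose edge relation is symmetric. In the complement $\overline G$, a pair $(i,j)$ of distinct vertices is an edge exactly when it is not an edge of $G$. A *clique* is a set of vertices any two of which are joined in both directions, and $\omega(G)$ is the largest size of a clique.

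The chromatic number $\chi$ and the fractional chromatic number $\chi_f$ of a digraph are those of its underlying graph. Thus $\chi(\overline G)$ is the least number of cliques that cover $G$. We use the standard inequalities

$$\chi(\overline G)\ \ge\ \chi_f(\overline G)\ \ge\ |V(G)|/\omega(G),\tag{2}$$

the second of which is an equality when $G$ is vertex-transitive [12].

### B. Problem Statement

Receiver $i\in V(G)$ wants a symbol $z_i\in\mathbb F_q$ and knows $z_j$ whenever $(i,j)\in E(G)$. A scalar linear code of length $k$ broadcasts $\sum_jz_jv_j$, for fixed vectors $v_j\in\mathbb F_q^k$. Receiver $i$ can decode exactly when $v_i$ lies outside the span of $\{v_j:(i,j)\in E(\overline G)\}$. Hence $\operatorname{lind}_q(G)\le k$ if and only if there are vectors $u_i,v_i\in\mathbb F_q^k$ such that

$$\langle u_i,v_i\rangle\ne0\ \text{ for all }i,\qquad \langle u_i,v_j\rangle=0\ \text{ for all }(i,j)\in E(\overline G).\tag{3}$$

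**Definition 1** (see [1], [2], [6]). Let $\mathcal P$ be the set of non-zero vectors of $\mathbb F_q^k$, taken up to scalar multiples. The vertices of the digraph $H^q_k$ are the pairs $(u,v)\in\mathcal P^2$ with $\langle u,v\rangle\ne0$. There is an edge from $(u,v)$ to another vertex $(u',v')$ when $\langle u,v'\rangle\neq0$. The graph $U^q_k$ has the same vertices, and two of them are adjacent when $H^q_k$ joins them in at least one direction.

The graph of Peeters is $\overline{U^q_k}$. By (3), both $H^q_k$ and $U^q_k$ have linear index at most $k$. Conversely, if (3) holds, then $i\mapsto(u_i,v_i)$ is a homomorphism from $\overline G$ to $\overline{H^q_k}$. When $G$ is a graph, it is also a homomorphism to $\overline{U^q_k}$.

Therefore the largest value of $\chi(\overline G)$ subject to $\operatorname{lind}_q(G)\le k$ is $\chi(\overline{H^q_k})$ for digraphs and $\chi(\overline{U^q_k})$ for graphs. The same holds for $\chi_f$. Our problem is to estimate these numbers.

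## III. Colouring via Linear Index Codes

In this section, we show how symmetric side information allows a saving in the number of colours. We make no attempt to optimise the constants.

**Theorem 1.** *Let $q$ be a prime power and $k\ge3$. Every undirected graph $G$ with $\operatorname{lind}_q(G)\le k$ satisfies*

$$\chi(\overline G)\ \le\ 2^{14}\,\frac{q^{k-2}}{k}.$$

The idea of the proof is the following. Each vertex $i$ chooses a position at which to cut the coordinates. It then writes down a word that describes $u_i$ to the left of the cut and $v_i$ to the right of it. If two vertices write the same word with different cuts, we still control one of the products $\langle u_i,v_j\rangle$ and $\langle u_j,v_i\rangle$. In an undirected graph one product is enough, so the position of the cut need not be recorded. The same mechanism underlies the extremal families in [10].

We want to use the choice of the cut to force the word into a fixed set of density $O(1/k)$. The difficulty is that moving the cut changes the word in a way that depends on the vertex. We therefore work with blocks of four coordinates, and design the description of a block so that it has the same *checksum* on both sides of the cut. At the cut itself the checksum drops by one. Choosing the cut then amounts to changing one entry of a fixed vector, which is the setting of a covering code.

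We need three lemmas. The first is a variant of the Hamming code construction.

**Lemma 1.** *For every $s\ge1$ there is a set $Z\subseteq\mathbb F_q^s$ with $|Z|\le4q^s/s$ such that every $z\in\mathbb F_q^s$ satisfies $z-e_t\in Z$ for some $t\in[1:s]$.*

*Proof.* Choose $h\ge0$ and $r\in[1:p-1]$ with $rp^h\le s<(r+1)p^h$. List the elements of $[0:r-1]\times\mathbb F_p^h\subseteq\mathbb F_p^{h+1}$ as $\sigma_1,\dots,\sigma_s$, with repetitions if necessary. The map $F(z)=\sum_l\rho(z_l)\sigma_l$ is additive, and $F(e_t)=\sigma_t$. Put

$$W=\{0,r,2r,\dots,(\lceil p/r\rceil-1)r\}\times\{0\}^h.$$

Then $W+\{\sigma_1,\dots,\sigma_s\}=\mathbb F_p^{h+1}$. So for every $w\in\mathbb F_p^{h+1}$, the set $Z=F^{-1}(w+W)$ has the required covering property. Its average size over $w$ is

$$\frac{q^s\lceil p/r\rceil}{p^{h+1}}\le\frac{2q^s}{rp^h}\le\frac{4q^s}{s},$$

and we take a $w$ for which the size is at most the average. ∎

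The second lemma describes a single block.

**Definition 2.** A *label* is a vector $\lambda=(a,b,c,d)\in\mathbb F_q^4$, and its *checksum* is $c+d-ab$. A pair $(\xi,\eta)\in\mathbb F_q^4\times\mathbb F_q^4$ *fits* $\lambda$ if

$$c=\xi_3+b\,\xi_1\qquad\text{and}\qquad d=\eta_4+a\,\eta_2 .$$

We put $\tau(\xi,\eta)=\xi_3+\eta_4+\xi_1\eta_2$. Given $\lambda$ and a parameter $\kappa\in\mathbb F_q$, we define two vectors in $\mathbb F_q^2$ by

$$X(\xi)=(\xi_1-a,\ \ \xi_2-a\xi_4-b),\qquad Y(\eta)=(\eta_1-b\eta_3-a+\kappa,\ \ \eta_2-b).$$

**Lemma 2.** *Fix $\kappa\in\mathbb F_q$.*

*(i) For every label $\lambda$ there are functions $f,g:\mathbb F_q^4\to\mathbb F_q$ such that, whenever $(\xi,\eta)$ and $(\xi',\eta')$ both fit $\lambda$,*

$$\langle\eta,\xi'\rangle=f(\eta)+g(\xi')+\langle Y(\eta),X(\xi')\rangle .$$

*(ii) Every pair $(\xi,\eta)$ fits a label of each of the following kinds:*

- *a* left label*, with $Y(\eta)=0$ and checksum $\tau(\xi,\eta)$;*
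- *a* right label*, with $X(\xi)=0$ and checksum $\tau(\xi,\eta)$;*
- *a* pivot label*, which does not depend on $\kappa$, with $X(\xi)_1=Y(\eta)_2=1$ and checksum $\tau(\xi,\eta)-1$.*

*Proof.* (i) Substituting $\xi'_3=c-b\xi_1'$ and $\eta_4=d-a\eta_2$ gives

$$\begin{aligned}\langle\eta,\xi'\rangle&=(\eta_1-b\eta_3)\,\xi_1'+\eta_2\,(\xi_2'-a\xi_4')+c\eta_3+d\xi_4'\\&=\big\langle Y(\eta)+(a-\kappa,\,b),\ X(\xi')+(a,b)\big\rangle+c\eta_3+d\xi'_4 .\end{aligned}$$

After expansion, each term other than $\langle Y(\eta),X(\xi')\rangle$ depends on at most one of $\eta$ and $\xi'$.

(ii) Any choice of $(a,b)$ extends to a unique label that $(\xi,\eta)$ fits. The checksum of this label is

$$\xi_3+b\xi_1+\eta_4+a\eta_2-ab\ =\ \tau(\xi,\eta)-(\xi_1-a)(\eta_2-b).$$

The following choices therefore have the stated properties.

| label | $a$ | $b$ |
|---|---|---|
| left | $\eta_1-\eta_2\eta_3+\kappa$ | $\eta_2$ |
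| right | $\xi_1$ | $\xi_2-\xi_1\xi_4$ |
| pivot | $\xi_1-1$ | $\eta_2-1$ |

∎

The third lemma combines the blocks.

**Definition 3.** An *affine representation of dimension $n$* of a graph $G$ assigns to each vertex $i$ scalars $\alpha_i,\beta_i\in\mathbb F_q$ and vectors $x_i,y_i\in\mathbb F_q^n$, in such a way that

$$M(i,j)=\alpha_i+\beta_j+\langle y_i,x_j\rangle$$

is non-zero when $i=j$, and is zero when $i$ and $j$ are distinct and non-adjacent.

**Lemma 3.** *If a graph $G$ has an affine representation of dimension $n\ge0$, then $\chi(\overline G)\le768\,q^n/(n+1)$.*

*Proof.* **Step 1: dimension zero.** If $n=0$, two colours suffice. Fix a total order on $\mathbb F_q$. Since $\alpha_i\ne-\beta_i$, we may colour $i$ according to which of $\alpha_i$ and $-\beta_i$ is larger. Non-adjacent vertices $i,j$ satisfy $\alpha_i=-\beta_j$ and $\alpha_j=-\beta_i$, so they receive different colours.

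**Step 2: reduction to $n=4s$.** Write $n=4s+r$ with $0\le r\le3$. Split the vertices into $q^r$ parts according to the last $r$ coordinates of $x_i$. Within a part, the contribution of these coordinates to $M(i,j)$ depends only on $i$ and can be absorbed into $\alpha_i$. So each part has an affine representation of dimension $4s$.

If $s=0$, Step 1 gives $2q^n$ colours, which is enough. If $s\ge1$, then $n+1\le8s$. It therefore suffices to colour $\overline G$ with $96q^{4s}/s$ colours when $n=4s\ge4$.

**Step 3: signatures.** Split $x_i$ and $y_i$ into blocks $x_i^l,y_i^l\in\mathbb F_q^4$, where $l\in[1:s]$, and put

$$\tau_i=\big(\tau(x_i^1,y_i^1),\dots,\tau(x_i^s,y_i^s)\big).$$

With $Z$ as in Lemma 1, choose $t_i\in[1:s]$ such that $\tau_i-e_{t_i}\in Z$. Give block $t_i$ of vertex $i$ its pivot label.

Next we choose the parameter $\kappa_i$. Let $\kappa^*=\lfloor p/2\rfloor$, so that $\|\kappa^*\|\ge1/3$. On the pivot block we have $\langle Y,X\rangle=Y_1+X_2$, and this value increases by $\kappa^*$ when $\kappa$ changes from $0$ to $\kappa^*$. By the triangle inequality, some $\kappa_i\in\{0,\kappa^*\}$ gives

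$$\big\|M(i,i)-\langle Y(y_i^{t_i}),X(x_i^{t_i})\rangle\big\|\ \ge\ 1/6.\tag{4}$$

Using the parameter $\kappa_i$, give each block $l<t_i$ its left label and each block $l>t_i$ its right label.

The *signature* of $i$ consists of $\kappa_i$ and the sequence of its $s$ labels. It does not include $t_i$. By Lemma 2(ii), the vector of checksums of these labels is $\tau_i-e_{t_i}$, which lies in $Z$. Each value of the checksum is taken by exactly $q^3$ labels. So the number of signatures that occur is at most

$$2q^{3s}|Z|\le 8q^{4s}/s.$$

**Step 4: twelve colours for each signature.** Consider the vertices with one fixed signature. Write $X_i^l=X(x_i^l)$ and $Y_i^l=Y(y_i^l)$, computed from the $l$-th label and the parameter of this signature. Applying Lemma 2(i) to each block gives scalars $A_i,B_i$ such that

$$M(i,j)=A_i+B_j+\sum_{l=1}^s\langle Y_i^l,X_j^l\rangle$$

for all of these vertices $i,j$. Now $Y_i^l=0$ for $l<t_i$, and $X_j^l=0$ for $l>t_j$. Hence

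$$M(i,j)=A_i+B_j\qquad\text{if }t_i>t_j,\tag{5}$$

$$M(i,j)=\big(A_i+(Y_i^t)_1\big)+\big(B_j+(X_j^t)_2\big)\qquad\text{if }t_i=t_j=t.\tag{6}$$

Taking $j=i$ in (6) and using (4), we also obtain $\|A_i+B_i\|\ge1/6$.

By (6), the vertices with a given value of $t_i$ have an affine representation of dimension zero. Step 1 colours them properly with colours $\epsilon_i\in\{0,1\}$. We give vertex $i$ the colour

$$\big(\epsilon_i,\ \lfloor6\rho(B_i)/p\rfloor\big)\in\{0,1\}\times[0:5].$$

Let $i$ and $j$ be distinct and non-adjacent in $G$. If $t_i=t_j$, then $\epsilon_i\ne\epsilon_j$. Otherwise, since $G$ is undirected, we may assume that $t_i>t_j$. Then (5) gives $A_i=-B_j$, and so

$$\|B_i-B_j\|=\|A_i+B_i\|\ge1/6 .$$

Thus the second components of the two colours differ. In total we have used at most $12\cdot8q^{4s}/s$ colours, as required. ∎

*Proof of Theorem 1.* Take vectors $u_i,v_i$ as in (3). Let $\mu_i$ be the position of the first non-zero coordinate of $v_i$, and let $\nu_i$ be the position of the last non-zero coordinate of $u_i$. Scale the vectors so that both of these coordinates equal $1$. Since $\langle u_i,v_i\rangle\ne0$, we have $\mu_i\le\nu_i$.

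We use a separate set of colours for each value $(\mu,\nu)$ of $(\mu_i,\nu_i)$. If $\mu=\nu$, then $\langle u_i,v_j\rangle=1$ throughout the class, so the class is a clique of $G$. If $\mu<\nu$, then within the class

$$\langle u_i,v_j\rangle=(u_i)_\mu+(v_j)_\nu+\sum_{\mu<l<\nu}(u_i)_l(v_j)_l ,$$

which is an affine representation of dimension $\nu-\mu-1$.

For $h\in[0:k-2]$, exactly $h+1$ pairs $(\mu,\nu)$ give dimension $k-2-h$. Lemma 3 and the inequality $(h+1)(k-1-h)\ge k-1$ yield

$$\chi(\overline G)\le k+768\sum_{h=0}^{k-2}\frac{(h+1)\,q^{k-2-h}}{k-1-h}\le k+\frac{768\,q^{k-2}}{k-1}\sum_{h\ge0}\frac{(h+1)^2}{2^h}.$$

The last sum equals $12$. For $k\ge3$ we have $k^2\le5\cdot2^{k-2}$ and $12/(k-1)\le18/k$. Hence

$$\chi(\overline G)\le(5+18\cdot768)\,\frac{q^{k-2}}{k}\le2^{14}\,\frac{q^{k-2}}{k}.\qquad∎$$

## IV. Matching Examples from the Universal Graphs

In this section, we show that for fixed $q$ the bound of Theorem 1 has the right order, and that its factor $1/k$ is lost for digraphs.

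**Theorem 2.** *For every prime power $q$ and every $k\ge3$,*

$$\frac{q^{k-2}}{2k\ln q}\ \le\ \chi_f\big(\overline{U^q_k}\big)\ \le\ 1152\,\frac{q^{k-2}}{k\ln q}\qquad\text{and}\qquad q^{k-2}\ \le\ \chi_f\big(\overline{H^q_k}\big)\ \le\ 96\,q^{k-2}.$$

An upper bound of order $q^{k-2}$ for the digraph already follows from [2, Lemmas 1 and 3]. It is included here because our construction gives it at no extra cost.

By (2), the task is to estimate clique numbers. Put

$$N=|\mathcal P|=\frac{q^k-1}{q-1},\qquad \theta=\frac{q^{k-1}-1}{q-1},\qquad R=\frac{q^{k-2}N^2}{\theta^2}.$$

We begin with a form of the eigenvalue bound of Haemers for incidence-free sets [11].

**Lemma 4.** *If $\mathcal A,\mathcal B\subseteq\mathcal P$ and $\langle w,v\rangle\ne0$ for all $v\in\mathcal A$ and $w\in\mathcal B$, then $|\mathcal A||\mathcal B|\le R$.*

*Proof.* Let $T$ be the real symmetric matrix indexed by $\mathcal P$ with $T_{wv}=1$ if $\langle w,v\rangle=0$, and $T_{wv}=0$ otherwise. Its row sums equal $\theta$, and $T^2=q^{k-2}I+(\theta-q^{k-2})J$, where $J$ is the all-ones matrix. So $T-(\theta/N)J$ has spectral norm $q^{(k-2)/2}$. Evaluating its bilinear form on the indicator vectors of $\mathcal A$ and $\mathcal B$ gives

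$$\frac\theta N|\mathcal A||\mathcal B|\le\sqrt{q^{k-2}|\mathcal A||\mathcal B|},$$

which is the claim. ∎

**Lemma 5.** *We have $\omega(H^q_k)\le R$ and $\omega(U^q_k)\le2Rk\ln q$.*

*Proof.* For a clique of $H^q_k$, apply Lemma 4 to the sets of first and second components of its members.

Now let $\mathcal K$ be a clique of $U^q_k$. For $u\in\mathcal P$ define

$$\mathcal A_u=\{v:(u,v)\in\mathcal K\},\qquad\mathcal B_u=\{w\in\mathcal P:\langle w,v\rangle\neq0\text{ for all }v\in\mathcal A_u\}.$$

Then $u\in\mathcal B_u$, and $|\mathcal A_u||\mathcal B_u|\le R$ by Lemma 4. Moreover, any two distinct $u,w\in\mathcal P$ satisfy $w\in\mathcal B_u$ or $u\in\mathcal B_w$. Otherwise $\mathcal K$ would contain vertices $(u,v)$ and $(w,v')$ with $\langle w,v\rangle=\langle u,v'\rangle=0$, and these are not adjacent.

Order $\mathcal P$ as $w_1,\dots,w_N$ so that $|\mathcal A_{w_m}|$ is non-increasing in $m$. The previous paragraph gives

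$$\sum_{i\le m}|\mathcal B_{w_i}|\ge m+\binom m2 .$$

So some $i\le m$ has $|\mathcal B_{w_i}|\ge(m+1)/2$, and therefore $|\mathcal A_{w_m}|\le|\mathcal A_{w_i}|\le2R/(m+1)$. Summing over $m$ gives $|\mathcal K|\le2R\ln(N+1)\le2Rk\ln q$. ∎

The large families in [10] are built from a chain of subspaces. To gain a further factor $\log q$, we refine such a chain by additive subgroups and intervals.

**Lemma 6.** *For $k\ge3$, we have $\omega(H^q_k)\ge q^k/48$ and $\omega(U^q_k)\ge q^k\,k\ln q/576$.*

*Proof.* Write $q^{k-2}=p^m$. The form $\rho(\langle y,x\rangle)$ on $\mathbb F_q^{k-2}$ is $\mathbb F_p$-bilinear and non-degenerate. By using dual bases for $x$ and $y$, we identify it with the dot product on $\mathbb F_p^m$. For $0\le h<m$ and $0\le j<\lfloor\log_2p\rfloor$, put

$$\begin{aligned}\mathcal X_{h,j}&=\mathbb F_p^h\times[0:2^j-1]\times\{0\}^{m-h-1},\\ \mathcal Y_{h,j}&=\{0\}^h\times[0:\lfloor p/2^{j+2}\rfloor]\times\mathbb F_p^{m-h-1}.\end{aligned}$$

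Number the pairs $(h,j)$ lexicographically by $t\in[1:\ell]$. Here

$$\ell=m\lfloor\log_2p\rfloor\ge\tfrac12(k-2)\log_2q\ge\tfrac16k\ln q .$$

These sets have three properties:

- $\mathcal X_{t-1}\subseteq\mathcal X_t$ and $|\mathcal X_t|\ge2|\mathcal X_{t-1}|$, where $\mathcal X_0=\varnothing$;
- $|\mathcal X_t||\mathcal Y_t|\ge q^{k-2}/4$;
- $0\le\rho(\langle y,x\rangle)<p/4$ for all $x\in\mathcal X_t$ and $y\in\mathcal Y_t$.

Let $\mathcal K_t$ consist of all pairs $(u,v)$ with $u=(\alpha,y,1)$ and $v=(1,x,\beta)$, where

$$x\in\mathcal X_t,\qquad y\in\mathcal Y_t,\qquad0<\rho(\alpha)\le p/2,\qquad0\le\rho(\beta)\le p/4 .$$

There are at least $q/3$ choices of $\alpha$ and at least $q/4$ choices of $\beta$. Hence $|\mathcal K_t|\ge q^k/48$.

Suppose that $(u,v)\in\mathcal K_t$ and $(u',v')\in\mathcal K_{t'}$ with $t'\le t$. Then $x'\in\mathcal X_t$, so the integer $\rho(\alpha)+\rho(\langle y,x'\rangle)+\rho(\beta')$ lies strictly between $0$ and $p$. Thus $\langle u,v'\rangle\neq0$. It follows that all of these pairs are vertices, that each $\mathcal K_t$ is a clique of $H^q_k$, and that $\bigcup_t\mathcal K_t$ is a clique of $U^q_k$.

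At least half of the members of $\mathcal K_t$ have $x\notin\mathcal X_{t-1}$, and so belong to no earlier set. The union therefore has at least $\ell q^k/96$ members. ∎

*Proof of Theorem 2.* The maps $(u,v)\mapsto(g^{-\top}u,\,gv)$, with $g\in GL_k(\mathbb F_q)$, are automorphisms of both $H^q_k$ and $U^q_k$. They act transitively on the vertices [2, Lemma 1]. So in both cases $\chi_f$ equals the number of vertices, $Nq^{k-1}$, divided by the clique number. Since $N=q\theta+1$ and $k\ge3$,

$$\frac{Nq^{k-1}}R=\frac{q\theta^2}{q\theta+1}\ge\theta-1\ge q^{k-2}.$$

The lower bounds now follow from Lemma 5. The upper bounds follow from Lemma 6 and $Nq^{k-1}\le2q^{2k-2}$. ∎

Combining the two theorems with (1) and (2) gives the following.

**Corollary 1.** *For every fixed prime power $q$, as $k\to\infty$,*

$$\chi\big(\overline{U^q_k}\big)=\Theta(q^k/k)\qquad\text{and}\qquad\chi\big(\overline{H^q_k}\big)=\Theta(q^k).$$

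## V. Application

In this section, we return to the bound (1), and then record what our results say about two known binary graphs.

### A. Lower Bounds on the Linear Index

On the logarithmic scale of (1), the factor $\log q$ between Theorems 1 and 2 costs only an additive constant. The result is therefore uniform over all finite fields.

**Theorem 3.** *Let $q$ be a prime power, let $\chi\ge\max(q,3)$ be an integer, and put $L=\log_q\chi$.*

*(i) The minimum of $\operatorname{lind}_q(G)$ over all undirected graphs with $\chi(\overline G)=\chi$ lies between $L+\log_qL-12$ and $L+\log_qL+8$.*

*(ii) The minimum over all digraphs with $\chi(\overline G)=\chi$ lies between $L$ and $L+3$.*

*Proof.* (i) Let $G$ be such a graph and put $k=\operatorname{lind}_q(G)$. Every vertex of $\overline{U^q_2}$ has at most one neighbour, so $k\le2$ would imply $\chi\le2$. Hence $k\ge3$. Also $k\ge L$ by (1). Theorem 1 gives

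$$q^k\ \ge\ 2^{-14}q^2k\chi\ \ge\ q^{-12}L\chi,$$

which is the lower bound.

For the upper bound, put $k=\lceil L+\log_qL\rceil+7$. Since $L\ge1$, we have $k\le L+\log_qL+8\le10L$. By Theorem 2,

$$\chi\big(\overline{U^q_k}\big)\ \ge\ \frac{q^{k-2}}{2k\ln q}\ \ge\ \frac{q^5L\chi}{20L\ln q}\ \ge\ \chi .$$

Deleting a vertex preserves (3) and lowers the chromatic number of the complement by at most one. So some induced subgraph $G$ of $U^q_k$ has $\chi(\overline G)=\chi$ and $\operatorname{lind}_q(G)\le k$.

(ii) The lower bound is (1). For the upper bound, put $k=\lceil L\rceil+2$. Theorem 2 gives $\chi(\overline{H^q_k})\ge q^{k-2}\ge\chi$, and we delete vertices as before. ∎

### B. Two Binary Graphs

For $G_k=\overline{U^2_k}$, Corollary 1 measures the gap noted in [7]. The ratio of the chromatic number of $G_k$ to its vector chromatic number is $\Theta(2^{k/2}/k)$.

Next, let $F_k$ be the Kneser graph on the point–hyperplane flags of $\mathbb F_2^k$. Its vertices are the pairs $(u,v)$ of non-zero vectors with $\langle u,v\rangle=0$, and two of them are adjacent when $\langle u,v'\rangle=\langle u',v\rangle=1$. Appending a coordinate $1$ to every vector adds $1$ to every inner product. So $G_{k-1}$ is an induced subgraph of $F_k$, and $F_k$ is an induced subgraph of $G_{k+1}$.

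It is shown in [10] that the independence number of $F_k$ is of order $k2^k$. The first of these embeddings then gives the estimate $\chi(G_k)=\Omega(2^k/k)$ mentioned in §I. The second embedding transfers our colouring to $F_k$, and Corollary 1 yields the following.

**Corollary 2.** *The Kneser graph on the point–hyperplane flags of $\mathbb F_2^k$ has chromatic number $\Theta(2^k/k)$.*

### C. Remaining Questions

When $q$ grows, we do not know where $\chi(\overline{U^q_k})$ lies between the orders $q^{k-2}/(k\log q)$ and $q^{k-2}/k$, even for $k=3$. The proof of Theorem 1 also relies on linearity, and we do not know whether the second term in Theorem 3(i) persists for non-linear codes.

## References

[1] J. B. Ebrahimi and M. Jafari Siavoshani, "On index coding and graph homomorphism," in *IEEE Information Theory Workshop*, 2014. arXiv:1408.7019.

[2] J. B. Ebrahimi and M. Jafari Siavoshani, "Linear index coding via graph homomorphism," arXiv:1410.1371, 2014.

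[3] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998, pp. 1257–1264.

[4] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1479–1494, 2011.

[5] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," in *Proc. IEEE ISIT*, 2008, pp. 315–319.

[6] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, no. 3, pp. 417–431, 1996.

[7] E. Chlamtáč and I. Haviv, "Linear index coding via semidefinite programming," arXiv:1107.1958, 2011.

[8] I. Haviv, "Topological bounds on the dimension of orthogonal representations of graphs," arXiv:1811.11488, 2018.

[9] D. Chawin and I. Haviv, "Improved NP-hardness of approximation for orthogonality dimension and minrank," arXiv:2301.00732, 2023.

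[10] A. Blokhuis, A. E. Brouwer, and Ç. Güven, "Cocliques in the Kneser graph on the point-hyperplane flags of a projective space," *Combinatorica*, vol. 34, pp. 1–10, 2014.

[11] W. H. Haemers, "Interlacing eigenvalues and graphs," *Linear Algebra Appl.*, vol. 226–228, pp. 593–616, 1995.

[12] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*. Wiley, 1997.
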